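# How much better than two? Sharp limits for regularized shrinkage of large minimum variance portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double shrinkage estimator of Bodnar, Parolya and Thorsén mixes a ridge-regularized global minimum variance portfolio with a target. We determine the largest factor by which another estimator can lower its optimally tuned out-of-sample variance when the ratio of the number of assets to the sample size tends to $c$. The returns are Gaussian, the covariance spectrum is bounded, and the target is equally weighted. The competitor is arbitrary, and its variance is averaged over the rotations that fix the vector of ones. For $c<1$ the largest factor is exactly $1+\log\frac1{1-c}$, against $\frac1{1-c}$ without regularization. If the relative loss of the target is at most $L$, then, as $L\to\infty$, the factor is $(1+o(1))\log L$ for $c=1$ and of order $\sqrt L$ for $c>1$. A fixed number $k$ of ridge portfolios divides the logarithmic factors by $k$ to leading order, but leaves the order $\sqrt L$ unchanged.

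## 1 Introduction

The global minimum variance (GMV) portfolio minimizes $w^\top\Sigma w$ subject to $w^\top\mathbf 1=1$, where $\Sigma$ is the covariance matrix of $p$ asset returns. When $p$ is comparable to the sample size $n$, plugging in the sample covariance matrix $S_n$ is costly. Established remedies shrink either the covariance matrix (Ledoit and Wolf, 2017) or the weights (Frahm and Memmel, 2010; Bodnar et al., 2018).

Bodnar, Parolya and Thorsén (2024) do both. With
$$\hat w_\eta=\frac{(S_n+\eta I)^{-1}\mathbf 1}{\mathbf 1^\top(S_n+\eta I)^{-1}\mathbf 1},\qquad b=\hat w_\infty=\frac1p\mathbf 1,$$
their estimator with the equally weighted target is the case $k=1$ of
$$\sum_{j=1}^k\psi_j\hat w_{\eta_j}+\Big(1-\sum_{j=1}^k\psi_j\Big)b,\qquad \eta_j>0,\ \psi_j\in\mathbb R. \tag{1.1}$$
We ask how much an investor can lose by stopping at $k=1$, or at any fixed $k$.

Richer rules are known to help. Kelly et al. (2023) combine many ridge portfolios. In linear regression, Lecoiu et al. (2026) and Lu et al. (2026) approach the best spectral filter by self-distillation and by Krylov methods. Stark et al. (2026) characterize when ridge regression is already the best filter. For isotropic designs, Dicker (2016) proved that ridge is asymptotically minimax over spheres.

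The known comparisons of *excess* risk are unfavourable to ridge. It can be arbitrarily worse than principal component regression (Dhillon et al., 2013; see also Kim et al., 2026) and polynomially worse than gradient descent (Wu et al., 2025).

The criterion of Bodnar et al. (2024) is the *whole* out-of-sample variance, and there the answer is different. For $c<1$ we show that tuned ridge is within the factor $1+\log\frac1{1-c}$ of every estimator, in the rotation-averaged sense of Section 2. The factor depends on neither the condition number nor the quality of the target. We construct covariance matrices on which double shrinkage comes arbitrarily close to losing this factor, and we find the sharp growth rates for $c=1$, for $c>1$ and for every $k$. We know of no earlier matching bounds for this ratio, even against spectral filters only.

Section 2 introduces the benchmark. The main results are in Section 3, and Section 4 compares them with shrinkage without regularization. Section 5 summarizes. All proofs are in the appendix (Section 6).

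## 2 Out-of-sample variance and the benchmark

The returns are $n$ independent $N_p(\mu,\Sigma)$ vectors, and $S_n$ is their centered covariance matrix with divisor $n$. We assume that $p/n\to c\in(0,\infty)$ and that the eigenvalues of $\Sigma$ stay in a compact subset of $(0,\infty)$. Put $V(w)=p\,w^\top\Sigma w$.

We use the regression form of the GMV problem (Kempf and Memmel, 2006). Complete $e=\mathbf 1/\sqrt p$ to an orthogonal matrix $(e,Q)$ and set
$$A=Q^\top\Sigma Q,\qquad \beta=A^{-1}Q^\top\Sigma e,\qquad \sigma_n^2=p/(\mathbf 1^\top\Sigma^{-1}\mathbf 1).$$
Every portfolio can be written as $\sqrt p\,w=e-Q\gamma$, and then $V(w)=\sigma_n^2+(\gamma-\beta)^\top A(\gamma-\beta)$. With $(t_i,u_i)$ the eigenpairs of $A$, assume that
$$\frac1{p-1}\sum_i\delta_{t_i}\Rightarrow H,\qquad \sum_it_i(u_i^\top\beta)^2\delta_{t_i}\Rightarrow\nu,\qquad\sigma_n^2\to\sigma^2 .$$
This always holds along a subsequence. We call $(H,\nu,\sigma^2)$ the *profile*. The limiting relative loss of the target is $L_b=\nu(\mathbb R)/\sigma^2$.

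Every profile with $\sigma^2>0$ and compact supports in $(0,\infty)$ occurs. Indeed, take $A$ diagonal, let $o(p)$ of its entries carry $\beta$, and take $\Sigma=\begin{pmatrix}\sigma^2+\beta^\top A\beta&\beta^\top A\\A\beta&A\end{pmatrix}$ in the basis $(e,Q)$.

Let $F$ be the probability law whose Stieltjes transform $m(z)=\int(x-z)^{-1}dF(x)$ solves, in the upper half-plane,
$$z=-\frac1m+c\int\frac{t\,dH(t)}{1+tm}. \tag{2.1}$$
It is the limiting spectral law of the $n\times n$ Gram matrix (Silverstein, 1995). By Silverstein and Choi (1995), $F(\{0\})=(1-c)_+$, the function $m$ extends continuously to $x>0$, and $F$ has density $\operatorname{Im}m(x)/\pi$ there.

Let $U=\{x>0:\operatorname{Im}m(x)>0\}$. Write $\kappa_x=1/m(x)$ for $x\in U$, $\kappa_0=0$, and $\kappa(\eta)=1/m(-\eta)$ for $\eta>0$. Define
$$N(\kappa,\kappa')=\sigma^2+\int\frac{\kappa\kappa'\,d\nu(t)}{(t+\kappa)(t+\kappa')},\qquad D(\kappa,\kappa')=1-c\int\frac{t^2\,dH(t)}{(t+\kappa)(t+\kappa')},$$
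and abbreviate $N(\kappa)=N(\kappa,\kappa)$ and $D(\kappa)=D(\kappa,\kappa)$.

**Lemma 2.1.** *There is a finite, compactly supported measure $M$ on $[0,\infty)$ with*
$$\int\frac{dM(x)}{x+\eta}=\frac{\sigma^2}{\kappa(\eta)}+\int\frac{d\nu(t)}{t+\kappa(\eta)}. \tag{2.2}$$
*Put $h_\eta(x)=\kappa(\eta)/(x+\eta)$ and $h_\infty=1$. For $\eta,\eta'\in(0,\infty]$,*
$$p\,\hat w_\eta^\top\Sigma\hat w_{\eta'}\to\int h_\eta h_{\eta'}\,dM\quad\text{in }L^2 .$$
*For finite $\eta,\eta'$ the limit equals $N(\kappa,\kappa')/D(\kappa,\kappa')$, where $\kappa=\kappa(\eta)$ and $\kappa'=\kappa(\eta')$.*

Let $V_k$ be the infimum of the limiting variance of (1.1) over all deterministic $\eta_j$ and $\psi_j$. Thus $V_1$ is the variance of oracle double shrinkage. The best pure ridge portfolio has variance $V_R=\inf_\eta N(\kappa(\eta))/D(\kappa(\eta))$, and
$$\sigma^2\le V_k\le V_1\le V_R\le\sigma^2(1+L_b).$$
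We compare these quantities with
$$V_*=\Big(\int\frac{dF}{s}\Big)^{-1},\qquad s(x)=\sigma^2+\int\frac{|\kappa_x|^2}{|t+\kappa_x|^2}\,d\nu(t),\quad x\in U\cup\{0\}.$$

The next auxiliary result explains this choice. For $\eta,\eta'\in\{1,\dots,k,\infty\}$ let
$$\hat K_{\eta\eta'}=\frac{p\,\hat w_\eta^\top S_n\hat w_{\eta'}}{\hat v_\eta\hat v_{\eta'}},\qquad \hat v_\eta=1-\tfrac1n\operatorname{tr}S_n(S_n+\eta I)^{-1},\qquad\hat v_\infty=1.$$
Let $\hat w^{(k)}=\sum_\eta\hat\psi_\eta\hat w_\eta$, where $\hat\psi$ minimizes $\psi^\top(\hat K+I/k)\psi$ subject to $\sum_\eta\psi_\eta=1$. This is a ridge ensemble in the manner of Kelly et al. (2023), tuned by generalized cross-validation (Golub et al., 1979).

**Proposition 2.2.** *Let $O$ be uniform on the orthogonal matrices with $O\mathbf 1=\mathbf 1$.*

*(i) Every sequence of estimators with $\hat w^\top\mathbf 1=1$ satisfies*
$$\liminf_n\ \mathbb E_O\,\mathbb E_{O\Sigma O^\top}\big[p\,\hat w^\top O\Sigma O^\top\hat w\big]\ge V_* .$$

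*(ii) $\lim_k\lim_n\mathbb E\,V(\hat w^{(k)})=V_*$.*

Some averaging is necessary in (i), since a constant estimator may guess the GMV portfolio. The average can be dropped when $\hat w(OS_nO^\top)=O\hat w(S_n)$ for these $O$. This covers (1.1), $\hat w^{(k)}$ and nonlinear shrinkage.

## 3 The price of finitely many shrinkages

The first theorem limits the possible gain at each covariance sequence.

**Theorem 3.1.** *Under the assumptions of Section 2, the following hold for every profile.*

*(i) If $c<1$, then $V_R\le\big(1+\log\frac1{1-c}\big)V_*$.*

*(ii) If $c\le1$, then $V_R\le\big(\frac32+\log\frac{V_R}{\sigma^2}\big)V_*$.*

*(iii) If $c\ge1$, then $V_R/\sigma^2\le512\,c\,(V_*/\sigma^2)^2$.*

These bounds use only $\psi=1$, so they apply to oracle double shrinkage with any target.

To state their sharpness, let
$$\Gamma_k(c,L)=\sup\{V_k/V_*:\ \text{profiles with }L_b\le L\}.$$

**Theorem 3.2.** *Under the assumptions of Section 2, with the equally weighted target and $k\ge1$ fixed:*

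*(i) If $c<1$ and $\ell=1+\log\frac1{1-c}$, then*
$$\Gamma_1(c,\infty)=\ell,\qquad \frac\ell k\le\Gamma_k(c,\infty)\le\frac\ell k+C\log\Big(2+\frac\ell k\Big),$$
*where $C$ is an absolute constant.*

*(ii) $\Gamma_k(1,L)=(1+o(1))\,k^{-1}\log L$ as $L\to\infty$.*

*(iii) If $c>1$, there is $a_{k,c}>0$ such that, for $L\ge1$,*
$$a_{k,c}\sqrt L\le\Gamma_k(c,L)\le23\sqrt{c(1+L)} .$$

By Proposition 2.2(ii), the gains in the lower bounds are approached by the data-driven portfolios $\hat w^{(k')}$ with $k'$ large.

Part (i) also shows that ridge has the same worst case with and without shrinkage towards $b$. A second ridge parameter, in contrast, halves the worst case as $c\uparrow1$.

## 4 Comparison with shrinkage without regularization

For $c<1$, the estimator of Bodnar et al. (2018) has limiting variance
$$\sigma^2\Big(1+\frac{cL_b}{c+(1-c)L_b}\Big)\le\frac{V_*}{1-c}.$$
Take $H=\delta_1$, $\sigma^2=1$, $\nu=\sqrt T\,\delta_T$ and let $T\to\infty$. The left side tends to $1/(1-c)$, while $V_*\le N(\sqrt T)/D(\sqrt T)\to1$. The worst-case factor of that estimator is therefore exactly $1/(1-c)$.

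The table compares the two factors. Its first three ratios are those used in the empirical study of Bodnar et al. (2024, arXiv version).

| $c$ | 0.52 | 0.8 | 0.862 | 0.99 |
|---|---|---|---|---|
| Weight shrinkage only | 2.08 | 5.00 | 7.25 | 100 |
| Double shrinkage | 1.73 | 2.61 | 2.98 | 5.61 |

## 5 Summary

For Gaussian returns and the equally weighted target, the room for improving double shrinkage changes abruptly at $c=1$. Below that point it is exactly $1+\log\frac1{1-c}$. At that point it grows logarithmically with the loss of the target. Above it, it grows like the square root of that loss for every fixed number of ridge portfolios.

The suprema are taken after $n\to\infty$. Each example has a spectrum bounded in $n$, but its condition number grows as the supremum is approached. The theorems do not limit what can be gained from prior knowledge of the eigenvectors, such as sparsity.

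## 6 Appendix

### 6.1 Preliminaries

By (2.1), the function $\eta(\kappa)=\kappa-c\int\frac{t\kappa}{t+\kappa}dH(t)$ inverts $\kappa(\eta)$ and satisfies $\eta(\kappa_x)=-x$ on $U$. The range of $\kappa(\cdot)$ is $\{\kappa>0:\eta(\kappa)>0\}$, which is all of $(0,\infty)$ when $c\le1$. Direct computation gives
$$D(\kappa,\kappa')=\frac{\eta(\kappa)-\eta(\kappa')}{\kappa-\kappa'},\qquad D(\kappa(\eta))\ge\frac\eta{\kappa(\eta)}=\int\frac{\eta\,dF(x)}{x+\eta}. \tag{6.1}$$
The imaginary and real parts of $\eta(\kappa_x)=-x$ give
$$c\int\frac{t^2\,dH}{|t+\kappa_x|^2}=1,\qquad x=c|\kappa_x|^2\int\frac{t\,dH}{|t+\kappa_x|^2},\qquad x\in U. \tag{6.2}$$
Since $\kappa_x$ is not real, the first identity implies $\operatorname{Re}\eta'(\kappa_x)>0$. Hence $m$ is analytic on $U$. The triangle inequality gives
$$s(x)\ge N(|\kappa_x|). \tag{6.3}$$

In the basis $(e,Q)$, a sample of $n$ mean-zero returns takes the form $y=X\beta+\sigma_n\varepsilon$. The rows of $X$ are independent $N(0,A)$ vectors, and $\varepsilon\sim N(0,I_n)$ is independent of $X$. Put $\hat A=X^\top X/n$ and $\mathcal K=XX^\top/n$.

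**Proof of Lemma 2.1.** Theorem 1 of Rubio and Mestre (2011) gives, for each $\eta>0$,
$$\beta^\top\big\{\eta(\hat A+\eta I)^{-1}-\kappa(\eta)(A+\kappa(\eta)I)^{-1}\big\}\beta\to0\quad\text{a.s.}$$
So the spectral measure of $\hat A$ at $\beta$ converges to a measure $G$ with $\int\frac{x\,dG}{x+\eta}=\int\frac{d\nu}{t+\kappa(\eta)}$. The measure $M=\sigma^2F+xG$ satisfies (2.2). Conditioning on $X$ shows that, for bounded $M$-a.e. continuous $f$,
$$\tfrac1ny^\top f(\mathcal K)y\to\int f\,dM,\qquad\tfrac1n\varepsilon^\top f(\mathcal K)y\to\sigma\int f\,dF\quad\text{in probability}. \tag{6.4}$$

The matrix $nS_n$ is Wishart with $n-1$ degrees of freedom. The coefficients $\gamma_\eta$ of $\hat w_\eta$ therefore have the joint law of the ridge estimators with penalties $n\eta$ fitted to rows $2,\dots,n$. By the leave-one-out formula, their residuals on row 1 are
$$\frac{[h_\eta(\mathcal K)y]_1}{\kappa(\eta)\,[(\mathcal K+\eta I)^{-1}]_{11}},$$
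and the residual is $y_1$ for $\eta=\infty$. The expected product of two such residuals is $\mathbb E\,p\,\hat w_\eta^\top\Sigma\hat w_{\eta'}$.

Consider $p\,\hat w_\eta^\top\Sigma\hat w_{\eta'}$ and $[(\mathcal K+\eta I)^{-1}]_{11}$ as functions of the underlying standard normal variables. Their gradients are bounded by $n^{-1/2}$ times a polynomial in $\|X\|/\sqrt n$ and $\|\varepsilon\|/\sqrt n$. By the Gaussian Poincaré inequality, both have variance $O(1/n)$.

By exchangeability, the denominator of the residual has mean tending to 1, so it tends to 1 in probability. Its reciprocal is at most $(\eta+\|\mathcal K\|)/\kappa(\eta)$, which has bounded moments. The numerator also has bounded moments, since $h_\eta(\mathcal K)y$ is spherically symmetric with norm $O(\|y\|)$. Exchangeability and (6.4) now give the limit. Its second form follows from partial fractions, (2.2) and (6.1). ∎

By (2.2), the Stieltjes transform of $M$ is $\sigma^2m+\int\frac m{1+tm}d\nu$. Its imaginary part on $U$ is $s\operatorname{Im}m$. Thus $M=sF$ on $U\cup\{0\}$, which carries $F$. By the Cauchy–Schwarz inequality, for Borel sets $E$,
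$$\Big(\int_Eh\,dF\Big)^2\le\int_E\frac{dF}s\int_Eh^2\,dM. \tag{6.5}$$
Since $\int h_\eta\,dF=1$, Lemma 2.1 also gives
$$\frac1{V_k}=\sup\Big\{\Big(\int h\,dF\Big)^2:\ h=\psi_0+\sum_{j=1}^k\frac{\psi_j}{x+\eta_j},\ \int h^2dM=1\Big\}. \tag{6.6}$$
Each such $h$ has the form $P(x)/\prod_{j=1}^k(x+\eta_j)$ with $\deg P\le k$.

### 6.2 Proof of Theorem 3.1

The sharp constant comes from the following comparison of $d(x)=D(|\kappa_x|)$ with a uniform variable.

**Lemma 6.1.** *Let $c\le1$. For every convex decreasing $\varphi\in C^1[1-c,1]$,*
$$\int\varphi(d)\,dF\le(1-c)\varphi(1-c)+\int_{1-c}^1\varphi(u)\,du .$$
*Moreover, $F(d\le w)\le2w$ for all $w\ge0$.*

**Proof.** Fix $r>0$ and consider the rank-one perturbation $\Phi=m/(1-rm)$. It maps the upper half-plane to itself, and $\Phi(z)\sim-1/z$ at infinity. It is therefore the Stieltjes transform of a probability measure, which we now identify.

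On $(0,\infty)$ we have $m(x)\ne1/r$, since otherwise (2.1) would give $x=-\eta(r)<0$. There the measure equals $|1-rm(x)|^{-2}dF(x)$.

On the negative axis, $\Phi(-\eta)=1/(\kappa(\eta)-r)$ is real with a single pole. The pole gives an atom of mass $\eta'(r)=D(r)$. There is no atom at zero, because $\kappa(\eta)\to0$ as $\eta\downarrow0$.

The masses add up to one, so
$$D(r)=1-\int_U\frac{dF(x)}{|1-rm(x)|^2}.$$

For $c\le1$, the first identity in (6.2) forces $\operatorname{Re}\kappa_x<0$ on $U$. Hence $|1-rm(x)|^2\ge1+r^2/|\kappa_x|^2$. As $F(U)=c$, we obtain
$$d(x)\ge1-c+\int_U\frac{|\kappa_x|^2}{|\kappa_x|^2+|\kappa_{x'}|^2}\,dF(x'),\qquad x\in U.$$
This kernel and its transpose sum to one. As in Landau's (1953) inequality for tournament scores, symmetrization gives
$$\int_E\{d-(1-c)\}\,dF\ge\tfrac12F(E)^2\quad\text{for Borel }E\subset U. \tag{6.7}$$
Taking $E=U\cap\{d\le w\}$ and adding the atom at zero, where $d=1-c$, proves the second claim.

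For the first claim, let $d^\uparrow$ be the increasing rearrangement on $[1-c,1]$ of $d$ on the atomless space $(U,F)$. By (6.7), $\int_{1-c}^w(d^\uparrow(u)-u)\,du\ge0$ for every $w$. Convexity gives
$$\varphi(u)-\varphi(d^\uparrow(u))\ge|\varphi'(d^\uparrow(u))|\,(d^\uparrow(u)-u).$$
The weight $|\varphi'(d^\uparrow)|$ is bounded and nonincreasing, so it is a positive mixture of indicators of intervals $[1-c,w]$. The right side therefore has a nonnegative integral. Adding the atom at zero finishes the proof. ∎

**Parts (i) and (ii).** For $c\le1$ we have $N(r)\ge V_RD(r)$ for all $r\ge0$. Put $\theta=\sigma^2/V_R$. By (6.3),
$$\frac{V_R}{V_*}\le\int\frac{dF}{\max(\theta,d)}.$$
Lemma 6.1 with $\varphi(u)=1/u$ gives (i). For (ii), take $\varphi(u)=1/u$ for $u\ge\theta$ and $\varphi(u)=2/\theta-u/\theta^2$ for $u\le\theta$. Then
$$\int\frac{dF}{\max(\theta,d)}\le\int_0^1\varphi(u)\,du=\frac32+\log\frac1\theta. \tag{6.8}$$

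**Part (iii).** Fix $x\in U$ and use the ridge parameter $\eta=x$. Write $\kappa=\kappa(x)$ and $v=x/\kappa\le1$. By (6.1), $D(\kappa)\ge v\ge F([0,x])/2$.

In $L^2(cH)$ consider $f_1(t)=t/(t+\kappa_x)$ and $f_2(t)=t/(t+\kappa)$. By (6.1) and (6.2),
$$\|f_1\|=1,\quad\|f_2\|\le1,\quad c\!\int\! f_1f_2\,dH=1-\frac{2x}{\kappa-\kappa_x},\quad c\!\int\!(f_1-f_2)\,dH=\frac x{\kappa_x}+\frac x\kappa .$$
The Cauchy–Schwarz inequality yields
$$\Big|\frac x{\kappa_x}+\frac x\kappa\Big|^2\le c\|f_1-f_2\|^2\le\frac{4cx}{|\kappa-\kappa_x|}.$$
If $\kappa\ge2|\kappa_x|$, this gives $x^2/(4|\kappa_x|^2)\le8cx/\kappa$, that is, $\kappa^2/|\kappa_x|^2\le32c/v$. The last inequality is trivial if $\kappa<2|\kappa_x|$.

Now $N(\kappa)\le\max(1,\kappa^2/|\kappa_x|^2)\,N(|\kappa_x|)$. With (6.3) we get
$$V_R\le\frac{N(\kappa)}{D(\kappa)}\le\frac{128\,c\,s(x)}{F([0,x])^2}.$$
For $c\ge1$ the law $F$ has no atoms, so
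$$\frac1{V_*}\le\int_0^\infty\min\Big(\frac1{\sigma^2},\frac{128c}{V_Ru^2}\Big)du=2\sqrt{\frac{128c}{\sigma^2V_R}}.\qquad∎$$

### 6.3 Proof of Theorem 3.2: upper bounds

The bound $\Gamma_1(c,\infty)\le\ell$ and the upper bound in (iii) follow from Theorem 3.1. It remains to treat general $k$ for $c\le1$.

For $c<1$, set $\theta=0$, keep $\ell$ as in the theorem, and admit $\kappa=0$ as a ridge parameter. By continuity this does not change $V_k$. For $c=1$, set $\theta=\sigma^2/V_R$ and $\ell=\frac32+\log(1+L)$.

Parametrize the ridge portfolios by $u=\log D(\kappa)$, and let $g(u)=D(\kappa)/N(\kappa)$ be the reciprocal variance. Let $\Lambda$ be the image of the measure $\mathbb 1\{d>\theta\}\,dF/d$ under $x\mapsto\log d(x)$. Its total mass is at most $\ell$, by Lemma 6.1 and (6.8). Since $F(d\le w)\le2w$, integration by parts gives $\Lambda([u-R,u+R])\le2+4R$ for all $u$ and all $R>0$. By (6.3),
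$$\frac1{V_*}\le\frac{2\theta}{\sigma^2}+\int g\,d\Lambda\le\frac2{V_k}+\int g\,d\Lambda .$$

Fix $\epsilon\in(0,1)$ and choose $u_1,u_2,\dots$ successively. The point $u_j$ is at distance more than $R$ from its predecessors, and $g_j=g(u_j)$ is at least $1-\epsilon$ times the supremum of $g$ over all such points. Stop after $k$ steps or when no point remains. Put $g_+=\sum_jg_j$.

If $u_j$ is the first chosen point within distance $R$ of $u$, then $(1-\epsilon)g(u)\le g_j$. If there is no such point, then $(1-\epsilon)g(u)\le g_+/k$. Therefore
$$(1-\epsilon)\int g\,d\Lambda\le(2+4R+\ell/k)\,g_+ .$$

Next, $0\le N(\kappa,\kappa')\le\sqrt{N(\kappa)N(\kappa')}$ and $D(\kappa,\kappa')\ge\frac12\{D(\kappa)+D(\kappa')\}$. The limiting correlation of the $i$th and $j$th chosen portfolios thus lies in $[0,2e^{-|u_i-u_j|/2}]$. Summing along rows bounds the norm of their correlation matrix by $1+4/(e^{R/2}-1)$. The weights $g_j/g_+$ then give
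$$V_k\le\Big(1+\frac4{e^{R/2}-1}\Big)\frac1{g_+}.$$
Take $R=2\log(2+\ell/k)$ and let $\epsilon\to0$. The last three displays give $V_k/V_*\le\ell/k+C\log(2+\ell/k)$, which proves the upper bounds in (i) and (ii). ∎

### 6.4 Proof of Theorem 3.2: the example for $c\le1$

The example alternates between a few directions that are useful for hedging and large groups of useless ones, on widely separated scales. It exploits the gap between selecting and averaging nested models, studied in another regime by Peng and Yang (2022).

Let $\alpha=1-c$ if $c<1$, and let $\alpha\in(0,1)$ be arbitrary if $c=1$. Fix $B>0$ and $J\in\mathbb N$, put $\tau=(1-\alpha)/J$, and take
$$\sigma^2=\alpha,\qquad cH=(c-1+\alpha)\delta_1+\tau\sum_{j=1}^J\delta_{T^{2j}},\qquad\nu=\tau\sum_{j=1}^J\delta_{T^{2j-1}}+B\delta_{T^{2J+1}} .$$
Then $1+L_b=(1+B)/\alpha$. We first let $T\to\infty$.

*Step 1: the measures $F$ and $M$.* For $0\le i\le2J$ put $D_i=\alpha+\lfloor i/2\rfloor\tau$ and $N_i=\alpha+\lceil i/2\rceil\tau$. Put also $D_{2J+1}=1$, $N_{2J+1}=1+B$ and $D_{-1}=N_{-1}=0$.

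Let $\kappa=T^u$ with $i<u<i+1$ and $0\le i\le2J+1$. Then $\eta=\eta(\kappa)\sim D_i\kappa$. By (6.1) and (2.2), the integrals of $\eta/(x+\eta)$ against $F$ and $M$ tend to $D_i$ and $D_iN_i$. The total masses are bounded, so varying $u$ within $(i,i+1)$ gives
$$F([0,T^u])\to D_i,\qquad M([0,T^u])\to D_iN_i .$$

Define the windows $W_0=[0,T^{1/4}]$ and $W_i=[T^{i-1/4},T^{i+1/4}]$ for $1\le i\le2J+1$. Then
$$F(W_i)\to D_i-D_{i-1},\qquad M(W_i)\to D_iN_i-D_{i-1}N_{i-1}>0 .$$
The $F$-mass outside $W_0,\dots,W_{2J}$ vanishes, and $M(W_{2J+1})\to B$. By (6.5),
$$\liminf\frac1{V_*}\ge\lim\sum_i\frac{F(W_i)^2}{M(W_i)}=1+\sum_{j=1}^J\frac\tau{\alpha+j\tau}. \tag{6.9}$$
In contrast, any union $E=W_i\cup\dots\cup W_{i'}$ of consecutive windows satisfies
$$\lim\frac{F(E)^2}{M(E)}=\frac{(D_{i'}-D_{i-1})^2}{D_{i'}N_{i'}-D_{i-1}N_{i-1}}\le\frac{D_{i'}-D_{i-1}}{N_{i'}}\le1. \tag{6.10}$$

*Step 2: rational functions of degree $k$.* Let $h=h_T$ be admissible in (6.6), written with $k$ poles and at most $k$ zeros. Pass to a subsequence along which the number of zeros is constant and $\max(0,\log_T|z|)$ converges in $[0,\infty]$ for every zero or pole $z$. The finite limits cut $\mathbb R$ into open *gaps*.

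Call $i\in\{0,\dots,2J\}$ *good* if its distance from every limit is at least 2. At most $8k$ indices are not good, and the good indices within one gap are consecutive.

For $\log_Tx$ in a compact subset of a gap, factorization gives $h(x)=C_Tx^{q}(1+o(1))$ uniformly. Here $q$ is the number of zeros to the left of the gap minus the number of poles to its left. If the leftmost gap contains a good index, then 0 is good, and the formula holds there with $q=0$ down to $x=0$.

We bound the contributions to $\int h\,dF$ in four groups.

1. *Gaps with $q\ne0$.* For a good $i$ in such a gap, $\sup_{W_i}|h|$ is at most $(1+o(1))T^{-1/2}$ times the infimum of $|h|$ over one of $W_{i-1},W_{i+1}$. That infimum is bounded, since $\int h^2dM=1$. These windows contribute $o(1)$.

2. *The gap with $k$ zeros and $k$ poles to its left.* No zero or pole lies to its right. If it contains a good index, then $h=C_T(1+o(1))$ also on $W_{2J+1}$. Its good windows contribute at most $B^{-1/2}+o(1)$.

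3. *Gaps with $j$ zeros and $j$ poles to their left, $0\le j<k$.* There is at most one for each $j$. Let $E_j$ be the union of its good windows. By (6.10),
$$\Big|\int_{E_j}h\,dF\Big|\le(1+o(1))\Big(\int_{E_j}h^2dM\Big)^{1/2}.$$
If 0 is not good, then $E_0$ is empty and we replace it by $W_0$. The same inequality holds for $W_0$ by (6.5), because $s\ge\alpha$ and $F(W_0)\to\alpha$. Together these $k$ disjoint sets contribute at most $\sqrt k+o(1)$.

4. *The remainder.* Its $F$-mass is at most $8k\tau+o(1)$. By (6.5) it contributes at most $(8k\tau/\alpha)^{1/2}+o(1)$.

It follows that
$$\limsup_{T\to\infty}V_k^{-1/2}\le\sqrt k+B^{-1/2}+(8k\tau/\alpha)^{1/2}.$$

*Step 3: conclusion.* Combine this with (6.9) and let $J\to\infty$. Whenever $(1+B)/\alpha\le1+L$, we obtain
$$\Gamma_k(c,L)\ge\frac{1+\log(1/\alpha)}{(\sqrt k+B^{-1/2})^2}.$$
For $c<1$ and $L=\infty$, let $B\to\infty$. For $c=1$, take $B=\log L$ and $\alpha=(1+B)/(1+L)$. This proves (i) and (ii). ∎

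### 6.5 Proof of Theorem 3.2: the example for $c>1$

Let $\alpha\downarrow0$, $\sigma^2=1$ and
$$cH=(c-1+\alpha)\delta_1+(1-\alpha)\delta_{\alpha^{-8}},\qquad\nu=\frac1\alpha\sum_{i=1}^{k+1}\delta_{i/\alpha}+\frac1{\alpha^2}\delta_{\alpha^{-4}} .$$
Then $L_b=\alpha^{-2}+(k+1)/\alpha$.

For fixed $w>0$ we have $\eta(w/\alpha)\to w-(c-1)$, so $\alpha\kappa(\eta)\to\eta+c-1$. By (6.1) and (2.2), the Stieltjes transforms of $F/\alpha$ and $M$ converge, and
$$F/\alpha\to\delta_{c-1},\qquad M\to\sum_{i=1}^{k+1}\delta_{c-1+i}\qquad\text{vaguely on }[0,\infty). \tag{6.11}$$

Let $U_1=\{x\in U:|\kappa_x|\le\alpha^{-4}\}$. On $U\setminus U_1$, the last atom of $\nu$ gives $s\ge\alpha^{-2}/4$. On $U_1$, the first identity in (6.2) reads
$$\frac{c-1+\alpha}{|1+\kappa_x|^2}=\alpha+O(\alpha^4).$$
Hence $|\kappa_x|^2\sim(c-1)/\alpha$ uniformly on $U_1$. The second identity in (6.2) and the definition of $s$ then give, uniformly on $U_1$,
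$$x\to c-1,\qquad s(x)\to1+(c-1)\sum_{i=1}^{k+1}i^{-2}<2c .$$

Put $I=[(c-1)/2,\,c+k+1]$. For small $\alpha$ we have $U_1\subset I$ and $F(I\setminus U_1)\le4\alpha^2M(I)=O(\alpha^2)$. By (6.11), $F(U_1)\sim\alpha$. Therefore $V_*\le3c/\alpha$.

Now let $h=P/\prod_j(x+\eta_j)$ be admissible in (6.6). The limit of $M$ has $k+1$ atoms in the interior of $I$, and $\deg P\le k$. So $\sup_IP^2\le C\int_IP^2dM$ for small $\alpha$, with $C$ depending only on $k$ and $c$. On $I$, each $x+\eta_j$ varies by a factor of at most $2(c+k+1)/(c-1)$, whatever $\eta_j>0$ is. Thus $\sup_I|h|\le C'$, with $C'$ depending only on $k$ and $c$.

Applying (6.5) on $U\setminus U_1$ gives
$$\Big|\int h\,dF\Big|\le C'F(U_1)+2\alpha=O(\alpha).$$
Hence $V_k$ is at least a constant times $\alpha^{-2}$, and $V_k/V_*$ is at least a constant times $\alpha^{-1}\sim\sqrt{L_b}$. For large $L$, choose $\alpha$ with $L_b=L$. For bounded $L$, use $\Gamma_k\ge1$. ∎

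### 6.6 Proof of Proposition 2.2

**Part (ii).** The in-sample residual vector of ridge is $\eta(\mathcal K+\eta I)^{-1}y$, here with $n-1$ rows. Also $\hat v_\eta\to\eta/\kappa(\eta)$. By (6.4), $\hat K_{\eta\eta'}\to\int h_\eta h_{\eta'}dM$, so $\hat\psi$ converges to the minimizer of the limiting penalized problem. The bounds $\|\hat\psi\|^2\le k\hat K_{\infty\infty}+1$ and $\|\gamma_\eta\|\le\|y\|/(2\sqrt{n\eta})$ give uniform integrability.

The functions $1/(x+j)$, $j\in\mathbb N$, span a dense subspace of $L^2(M)$. Indeed, if $f$ is orthogonal to them, the Stieltjes transform of $f\,dM$ is analytic at infinity and has zeros accumulating there, so $f=0$.

By (6.5), the functional $h\mapsto\int h\,dF$ is continuous on $L^2(M)$. The minimum of $\int h^2dM$ subject to $\int h\,dF=1$ is $V_*$, attained at $h=V_*\mathbb 1_{U\cup\{0\}}/s$. The limiting variance of $\hat w^{(k)}$ lies between $V_*$ and the penalized minimum, which tends to $V_*$ as $k\to\infty$. ∎

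Part (i) is trivial if $\nu=0$, so assume $\nu\ne0$. Then $F$ and $G$ have positive analytic densities on $U$, because $x\,dG=(s-\sigma^2)\,dF$ there. Fix a finite union $U_0\subset U$ of compact intervals. Below, constants may depend on $U_0$ but not on $\delta$.

**Lemma 6.2.** *Let $I\subset U_0$ be an interval of length at most $\delta$ with midpoint $x_0$. Put $P=\mathbb 1_I(\hat A)$ and $\Delta=(\hat A-x_0)P$. For $\Pi=\beta\beta^\top$ and for $\Pi=I_{p-1}/n$, the quantity $\operatorname{tr}(\Pi\Delta)$ has a deterministic limit in probability of size $O(\delta^3)$, and*
$$\lim_n\mathbb E\operatorname{tr}(\Pi PA^{-1}\Delta)=O(\delta^3).$$

**Proof.** Put $\tilde F=F-(1-c)\delta_0$. Let $\lambda=G$ in the first case and $\lambda=\tilde F$ in the second. The first limit is $\int_I(x-x_0)\,d\lambda$, which is $O(\delta^3)$ because the density $\lambda'$ is Lipschitz on $U_0$.

For the second we use Gaussian integration by parts, as in the Stein–Haff identity (Haff, 1979). For polynomials $f,g$, with $h(x)=xg(x)$, and a fixed vector $u$,
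$$\mathbb E\,u^\top f(\hat A)A^{-1}h(\hat A)u=\frac1n\,\mathbb E\sum_{i,j}\frac\partial{\partial X_{ij}}\Big\{[f(\hat A)u]_j\,[Xg(\hat A)u]_i\Big\}.$$
Here $\partial\hat A/\partial X_{ij}=(e_jx_i^\top+x_ie_j^\top)/n$, where $x_i^\top$ is the $i$th row of $X$. When a power of $\hat A$ is differentiated, one of these two summands produces a normalized trace and the other contributes $O(\|u\|^2/n)$.

Write $f[x,x']$ for the divided difference. By linearity in $\Pi$,
$$\Theta(f,h):=\lim_n\mathbb E\operatorname{tr}\big(\Pi f(\hat A)A^{-1}h(\hat A)\big)=\int fg\,d\lambda+\iint\big\{f[x,x']h(x)+f(x)\,x'g[x,x']\big\}\,d\lambda(x)\,d\tilde F(x').$$

The trace is bounded by $\|A^{-1}\|\{\operatorname{tr}\Pi f(\hat A)^2\operatorname{tr}\Pi h(\hat A)^2\}^{1/2}$. So the limit $\Theta$ also exists for bounded $\lambda$-a.e. continuous functions, and it is continuous in $L^2(\lambda)$. Approximation in $C^1$ extends the formula to smooth $f,h$ supported in $I$.

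For such functions, use $x'g[x,x']=h[x,x']-g(x)$ and symmetrize. This gives
$$\Theta(f,h)=\int_Ifh\,\omega\,d\lambda-\iint_{I\times I}f(x')h(x)\,\frac{\lambda'(x)F'(x')-\lambda'(x')F'(x)}{x-x'}\,dx\,dx',$$
where
$$\omega(x)=\frac{1-c}x+2\,\mathrm{p.v.}\!\int\frac{d\tilde F(x')}{x-x'} .$$
The function $\omega\lambda'$ is Lipschitz on $U_0$, and the kernel is bounded. By $L^2$ continuity we may take $f=\mathbb 1_I$ and $h=(x-x_0)\mathbb 1_I$. Both terms are then $O(\delta^3)$. ∎

**Part (i).** Reveal $\mu$ to the estimator. Under the random rotation, $(A,\beta)$ is uniform on its orbit under $O(p-1)$. All expectations below include this rotation. Lemma 6.2 and (6.4) concern invariant quantities and remain valid.

*Step 1: reduction to estimating the noise.* Let $\mathcal R<\infty$ be the averaged risk. Draw $n+1$ observations, and let $\rho_i$ be the residual on observation $i$ of the estimator fitted to the others. Then $\mathbb E\rho_i^2=\mathcal R$ and $\mathbb E\rho_i\varepsilon_i=\sigma_n$. With $\bar\varepsilon=\mathbb E[\varepsilon\mid X,y]$,
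$$(n+1)\sigma_n=\mathbb E\,\rho^\top\bar\varepsilon\le\big\{(n+1)\,\mathcal R\;\mathbb E\|\bar\varepsilon\|^2\big\}^{1/2}.$$
Renaming $n+1$ as $n$, it suffices to prove
$$\limsup_n\frac1n\mathbb E\|\bar\varepsilon\|^2\le\sigma^2\int\frac{dF}s. \tag{6.12}$$

Partition $U_0$ into $q=O(1/\delta)$ intervals $I_a$ with lengths in $[\delta/2,\delta]$. Let $n_a$ count the eigenvalues of $\hat A$ in $I_a$, so that $n_a/n\to F(I_a)$. We work on the event that all $n_a\ge2$. Its complement depends only on $X$ and contributes $o(1)$ to (6.12).

Let $\beta_a$ be the coordinates of $\beta$ along the right singular vectors of $X$ belonging to $I_a$. Let $y_a,\varepsilon_a,\bar\varepsilon_a$ be the coordinates along the corresponding left singular vectors. Then
$$y_a=\sqrt n\,\Lambda_a^{1/2}\beta_a+\sigma_n\varepsilon_a, \tag{6.13}$$
where $\Lambda_a$ is diagonal with entries in $I_a$.

Let $R\in\prod_aO(n_a)$ rotate $\beta_a$ and $y_a$ simultaneously. Let $\mathbb P$ be the law of $(\beta,y)$ given $X$, let $\mathbb P_R$ be its image under $R$, and let $\bar{\mathbb P}$ be the Haar average of $\mathbb P_R$.

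*Step 2: $\mathbb E\,\mathrm{KL}(\mathbb P\|\bar{\mathbb P})\le Cn\delta$ for large $n$.* By convexity it suffices to bound the average of $\mathrm{KL}(\mathbb P\|\mathbb P_R)$. By (6.13), the conditional Gaussian laws of $y$ given $\beta$ contribute $O(n\delta^2)$.

The remaining term is the mean of $\log\phi(\beta)-\log\phi(R^\top\beta)$, where $\phi$ is the density of $\beta$ given $X$ on its sphere. Put
$$\hat\beta_a=\frac{\beta_a}{\|\beta_a\|},\qquad\zeta_a=R_a^\top\hat\beta_a,\qquad v_a=\frac{\hat\beta_a-\zeta_a}{\|\hat\beta_a-\zeta_a\|},$$
viewed as vectors in $\mathbb R^{p-1}$. The orthogonal matrix $W=I-2\sum_av_av_a^\top$ maps $\beta$ to $R^\top\beta$.

Up to a constant, $\phi(\beta)$ is the prior mean of $\exp\{-\frac n2\operatorname{tr}A^{-1}\hat A\}$ given $\beta$. Invariance of the prior gives, for fixed $R$,
$$\frac{\phi(W\beta)}{\phi(\beta)}=\mathbb E\Big[\exp\big\{-\tfrac n2\operatorname{tr}A^{-1}(W\hat AW-\hat A)\big\}\ \Big|\ X,\beta\Big].$$
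By Jensen's inequality, the remaining term is at most
$$\frac n2\,\mathbb E\operatorname{tr}A^{-1}(W\hat AW-\hat A)=2n\sum_a\mathbb E\big[(v_a^\top\Delta_av_a)(v_a^\top A^{-1}v_a)-v_a^\top A^{-1}\Delta_av_a\big],$$
with $\Delta_a$ and $P_a$ as in Lemma 6.2.

Given $(X,A,\beta)$, the vector $\zeta_a$ is uniform on its sphere. So for any matrix $Y$ of bounded norm determined by $(X,A,\beta)$,
$$v_a^\top Yv_a=\frac{\beta^\top P_aYP_a\beta}{2G(I_a)}+\frac{\operatorname{tr}(P_aY)}{2nF(I_a)}+o_{L^1}(1).$$
Both $G(I_a)$ and $F(I_a)$ are of order $\delta$. By Lemma 6.2, each expectation in the sum is $O(\delta^2)+o(1)$. Summing over $a$ proves the claim.

*Step 3: $\bar\varepsilon_a$ is nearly parallel to $y_a$.* Let $\xi_a$ be the component of $\bar\varepsilon_a$ orthogonal to $y_a$. It is a function of $(X,y)$. Put
$$Z=\sum_a\sqrt{n_a-1}\,|\xi_a^\top\hat\beta_a| .$$
Under $\bar{\mathbb P}$, the law of $\beta$ given $y$ is invariant under the block rotations fixing $y$. A uniform unit vector $\zeta\in\mathbb R^j$ satisfies $\mathbb Ee^{u^\top\zeta}\le e^{\|u\|^2/(2j)}$. Hence
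$$\mathbb E_{\bar{\mathbb P}}\exp\Big\{tZ-\frac{t^2}2\sum_a\|\xi_a\|^2\Big\}\le2^q .$$
The Donsker–Varadhan inequality and Step 2 give $t\,\mathbb EZ\le Cn\delta+q\log2+t^2n/2$. With $t=\sqrt\delta$ we get $\mathbb EZ\le Cn\sqrt\delta$ for large $n$.

Since $G\le CF$ on $U_0$, we have $n\|\beta_a\|^2\le C(n_a-1)$ for all $a$ with probability tending to one. Also, $\Lambda_a^{1/2}$ is within $O(\delta)$ of a scalar matrix. By (6.13), and the Cauchy–Schwarz inequality on the exceptional event,
$$\mathbb E\sum_a\|\xi_a\|^2=\mathbb E\sum_a\xi_a^\top\varepsilon_a=-\frac{\sqrt n}{\sigma_n}\,\mathbb E\sum_a\xi_a^\top\Lambda_a^{1/2}\beta_a\le C\,\mathbb EZ+Cn\delta+o(n).$$

*Step 4: conclusion.* The remaining parts of $\bar\varepsilon$ are its projections onto the vectors $y_a$ and onto the complement of all blocks. These projections depend only on $(X,y)$, so Jensen's inequality gives
$$\mathbb E\|\bar\varepsilon\|^2\le\mathbb E\Big(n-\sum_an_a\Big)+\mathbb E\sum_a\frac{(\varepsilon_a^\top y_a)^2}{\|y_a\|^2}+Cn\sqrt\delta+o(n).$$
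The middle sum is dominated by $\|\varepsilon\|^2$. By (6.4) and (6.5),
$$\limsup_n\frac{\mathbb E\|\bar\varepsilon\|^2}n\le1-F(U_0)+\sigma^2\sum_a\frac{F(I_a)^2}{M(I_a)}+C\sqrt\delta\le1-F(U_0)+\sigma^2\int_{U_0}\frac{dF}s+C\sqrt\delta .$$
Let $\delta\to0$ and then $U_0\uparrow U$. Since $s(0)=\sigma^2$, this proves (6.12). ∎
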